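\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Sample Complexity of Probability Divergences under Hyperbolic Symmetry:\\ Dissipation and the Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
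We determine, up to constant factors, how much data is saved by knowing that a distribution is invariant under a chaotic dynamical system. Let the symmetry be any transitive $C^2$ Anosov diffeomorphism or flow, and let $d$ be the codimension of its orbits. For $d\ge3$, the minimax Wasserstein-1 risk with $n$ samples has order
\[
\big[\,n\log n\,(1+\sigma\log n)^{d-1}\big]^{-1/d},
\]
where $\sigma$ is a dissipation rate that vanishes exactly when the system preserves a volume. One sample is therefore worth $\log n$ samples for a conservative system and $(\log n)^d$ samples for a dissipative one. In the critical dimension $d=2$ the risk has order $n^{-1/2}$: the symmetry removes the Ajtai--Koml\'os--Tusn\'ady logarithm entirely, uniformly over all invariant distributions. This second result needs only a bound on the volume of quickly recurrent points. Both rates are attained by augmenting each sample with an orbit segment of length $\log n$. We deduce upper and lower bounds for estimating the Wasserstein-1 metric and the Lipschitz-regularized $\alpha$-divergences between invariant distributions.
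\end{abstract}

\section{Introduction}

Estimating a probability divergence from data is expensive. For the Wasserstein-1 metric in dimension $d$, the worst-case error of the empirical measure has order $n^{-1/d}$ when $d\ge3$, and it is already of order $\sqrt{\log n/n}$ for the uniform distribution on a square \cite{AKT,FG}. Symmetry lowers this cost. Chen, Katsoulakis, Rey-Bellet and Zhu \cite{CKRZ} proved bounds in which a finite group $\Sigma$ multiplies the sample size by $|\Sigma|$, and an infinite group replaces the dimension by that of a fundamental domain. Tahmasebi and Jegelka \cite{TJ} obtained such bounds on manifolds.

These results concern actions that do not stretch distances. Time evolution is a symmetry of a different kind. A stationary state of a physical system is a distribution invariant under an action of $\Z$ or $\R$, and for a chaotic system this action stretches distances exponentially. Such distributions are now compared routinely when models of chaotic dynamics are trained \cite{HBY,MSL}. For these actions the existing theory gives no answer. The group is infinite, most orbits are dense, and every continuous invariant test function is constant.

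We find the answer for Anosov systems, the standard model of chaos in and out of equilibrium \cite{GC}. It has two features with no counterpart for isometric actions.

First, the gain is governed by \emph{dissipation}. For $d\ge3$, the role of $|\Sigma|$ is played by
\[
\log n\,(1+\sigma\log n)^{d-1},
\]
where $\sigma$ is the exponential rate at which the transported volume separates from the original one (Theorem~\ref{thm:main}). In particular, an arbitrarily small smooth perturbation of a volume-preserving system can change the order of the minimax risk, although the two systems are topologically equivalent.

Second, in dimension $d=2$ the problem becomes \emph{parametric} (Theorem~\ref{thm:two}). The precise effect of symmetry in this dimension was raised as a question in \cite{CKRZ}. We show that invariance under the cat map, or under the geodesic flow of a negatively curved surface, gives the rate $n^{-1/2}$ with no logarithm. A bound that treats each scale separately leaves a factor $\sqrt{\log\log n}$. To remove it we show that an orbit which recurs quickly at one scale is confined to a set of small volume at much finer scales.

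Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} sets up the problem. Section~\ref{sec:results} states the theorems, with outlines of the arguments and examples. Section~\ref{sec:conclusion} lists what remains open, and Section~\ref{sec:proofs} contains the full proofs.

\section{Related work}\label{sec:related}

\textbf{Empirical estimation of probability divergences.} Multiscale and wavelet bounds for the Wasserstein metric are standard; see \cite{FG,WB,NWB}. Summing over scales in $\ell^2$ in dimension two is the mechanism behind the Fourier proof \cite{BL} of the theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. Niles-Weed and Rigollet \cite{NWR} obtained lower bounds for estimating the value of the metric by a reduction from a discrete testing problem. We use their testing bound and follow their reduction in Theorem~\ref{thm:div}. The Lipschitz-regularized $\alpha$-divergences come from \cite{BDKPR}.

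\textbf{Group-invariant distributions.} Birrell et al.\ \cite{BKRZ} showed that, for compact groups, a variational divergence between invariant distributions can be computed with invariant test functions. The sample complexity of this approach is the subject of \cite{CKRZ}, which assumes $1$-Lipschitz actions, and \cite{TJ} works with isometric actions. Chen, Dobriban and Lee \cite{CDL} analyze data augmentation as variance reduction by orbit averaging. Austern and Orbanz \cite{AO} prove limit theorems for averages over amenable groups under mixing conditions, and Kloeckner \cite{Kl} bounds the error of the empirical measure of a contracting Markov chain. We assume neither mixing nor ergodicity of the unknown distribution.

\textbf{Hyperbolic dynamics.} The closest dynamical work is that of Berger and Bochi \cite{BB}. They use well-separated periodic orbits to find the growth exponent of the Wasserstein covering numbers of the set of ergodic measures, for conformal repellers and for hyperbolic sets of conservative surface maps. Our lower bound also uses periodic orbits, but it needs no conformality and is accurate up to constants. The function defining $\sigma$ is one of the entropic functionals of nonequilibrium statistical mechanics, and its expression as a pressure is known; see \cite{JPR}. The alternative between an invariant volume and dissipativity goes back to Liv\v{s}ic and Sinai \cite{LS} and Gurevich and Oseledets \cite{GO}. Short-return estimates like Lemma~\ref{lem:rec} are familiar from the study of return-time statistics \cite{CC}. We know of no earlier link between dissipation and a minimax rate.

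\section{Background and motivation}\label{sec:background}

\subsection{Divergences and minimax risk}

Let $\CX$ be a closed connected smooth Riemannian manifold, with distance $\dist$ and volume normalized by $\vol(\CX)=1$. For a signed measure $\Delta$ of total mass zero, put
\[
\|\Delta\|=\sup_{\Lip(f)\le1}\Delta(f),\qquad W(P,Q)=\|P-Q\|.
\]
Using the Euclidean distance of an embedding of $\CX$, as in \cite{CKRZ}, changes $W$ by a bounded factor. For $\alpha>1$ and $L>0$, the Lipschitz-regularized $\alpha$-divergence is
\[
D_\alpha(P\|Q)=\sup_{\Lip(\gamma)\le L}\big\{P(\gamma)-Q(f_\alpha^*\circ\gamma)\big\},
\]
where $f_\alpha^*$ is the Legendre transform of $f_\alpha(x)=(x^\alpha-1)/(\alpha(\alpha-1))$, $x\ge0$.

Let $\Sigma=\Z$ or $\Sigma=\R$ act on $\CX$ by maps $\phi^t$, and let $\CP_\Sigma$ be the set of all invariant Borel probability measures. The minimax risk is
\[
\CR_n=\inf_{\widehat P}\ \sup_{P\in\CP_\Sigma}\E\,W(\widehat P,P).
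\]
The infimum is over all estimators based on i.i.d.\ samples $x_1,\dots,x_n\sim P$. They may use the action in any way.

We put $g=0$ for $\Sigma=\Z$, $g=1$ for $\Sigma=\R$, and
\[
d=\dim\CX-g.
\]
All times belong to $\Sigma$, and time intervals are subsets of $\Sigma$. Both $dt$ and the size $|V|$ of a set of times refer to counting measure on $\Z$ and Lebesgue measure on $\R$.

\subsection{Estimation by orbit augmentation}

If the action has a dense orbit, invariant Lipschitz functions are constant, so the estimator of \cite{BKRZ,CKRZ} is identically zero. We symmetrize the data over a finite time instead. For an integer $\tau\ge1$, let
\begin{equation}\label{eq:est}
S_x^\tau=\frac1\tau\int_{[0,\tau)}\delta_{\phi^tx}\,dt,\qquad P_n^\tau=\frac1n\sum_{i=1}^nS^\tau_{x_i}.
\end{equation}
Invariance gives $\E P_n^\tau=P$. The measure $P_n^\tau$ is also the empirical measure of $n$ independent stationary trajectories of length $\tau$. If such trajectories are observed, it can be computed without knowing $\phi$.

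\subsection{Further notations and assumptions}

Write $J_t=|\det D\phi^t|$ and $s_t=\log J_t$. The chain rule gives
\begin{equation}\label{eq:cocycle}
s_{-t}(\phi^tx)=-s_t(x).
\end{equation}

\begin{assumption}\label{ass}
The action is generated by a $C^2$ diffeomorphism, or by a $C^2$ vector field without zeros.
\end{assumption}

This assumption is in force throughout. By compactness, there is $K\ge1$ with
\begin{equation}\label{eq:lip}
\Lip(\phi^t),\ \Lip(s_t)\le Ke^{K|t|},\qquad |s_t|\le K|t|.
\end{equation}
For flows there is also $t_0\in(0,1]$ such that
\begin{equation}\label{eq:box}
\dist(\phi^tx,x)\le K|t|\ \text{ for all }t,\qquad \dist(\phi^tx,x)\ge|t|/K\ \text{ for }|t|\le t_0.
\end{equation}
For diffeomorphisms we put $t_0=1$.

The action is \emph{Anosov} if the tangent bundle is the invariant direct sum of a uniformly contracted bundle, a uniformly expanded bundle $E^u$ and, for flows, the flow direction. Then $d\ge2$. The action is \emph{transitive} if it has a dense orbit. Let $J^u_t$ be the Jacobian of $D\phi^t$ on $E^u$, and define the Bowen balls
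\[
B_t(x,r)=\{y:\dist(\phi^sx,\phi^sy)\le r\text{ for all }s\in[0,t]\}.
\]
The proofs use hyperbolicity only through the following classical facts.

\begin{result}[\cite{Bow72,Bow75,BR,Fr}; see also \cite{KH,FH}]\label{res}
Let the action be transitive and Anosov. After enlarging $K$, there are $r\in(0,1]$, $p\in\R$ and a probability measure $\nu$ such that the following hold for all $x\in\CX$, $t\ge0$ and $r'\in[r,6r]$.
\begin{enumerate}
\item[(a)] For every integer $\ell\ge1$ there is a point $y$ with a period in $[\ell,K\ell]$, not necessarily minimal, such that $\dist(\phi^sx,\phi^sy)\le e^{-\ell}$ for $s\in[0,\ell]$.
\item[(b)] We have $J^u_t(x)\ge e^{t/K}/K$, $\ |s_t(y)-s_t(x)|\le K$ for $y\in B_t(x,6r)$, and
\[
K^{-1}\le J_t^u(x)\vol B_t(x,r')\le K.
\]
\item[(c)] We have $K^{-1}\le e^{pt}J_t(x)^{-1/2}J^u_t(x)\,\nu(B_t(x,r'))\le K$.
\end{enumerate}
The same holds for the reversed action $t\mapsto\phi^{-t}$, with its own $p$ and $\nu$.
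\end{result}

Part (a) is the closing of one orbit segment. One extends the segment by a multiple of $\ell$ at both ends, shadows it by a periodic orbit, and uses that orbits which stay close are exponentially close in the middle, after a time shift in the case of flows. Part (b) consists of expansion, bounded distortion and the Bowen--Ruelle volume lemma. Part (c) is the Gibbs property of the equilibrium state $\nu$ of the H\"older potential whose time integrals are $\frac12s_t-\log J_t^u$, and $p$ is its pressure.

\begin{definition}[Dissipation rate]
For a transitive Anosov action, put
\[
h(t)=\int J_t^{1/2}\,d\vol,\qquad \sigma=-\lim_{t\to\infty}\frac1t\log h(t).
\]
\end{definition}

The number $h(t)$ is the Hellinger affinity between $\vol$ and its image under $\phi^t$. Lemma~\ref{lem:diss} shows that the limit exists, and that $\sigma=0$ if and only if some invariant probability measure is absolutely continuous. We call the action \emph{conservative} if $\sigma=0$ and \emph{dissipative} if $\sigma>0$.

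\begin{definition}[Sparse recurrence]\label{def:rec}
The action has \emph{sparse recurrence} if there are $a,K_1>0$ such that, for all $\eta>0$ and $R\ge1$,
\[
\vol\{x:\dist(\phi^tx,x)\le\eta\text{ for some }t\in[t_0,R]\}\le K_1R\,\eta^a.
\]
\end{definition}

The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\CX$, on $K,t_0,r,a,K_1$, on the number $c_0$ below and, where relevant, on $\alpha$ and $L$. They have no further dependence on $\sigma$, and none on $n$, $\tau$ or $P$.

\section{Sample complexity under hyperbolic symmetry}\label{sec:results}

Fix any $c_0>0$.

\subsection{Wasserstein-1 metric in dimension $d\ge3$}

\begin{theorem}\label{thm:main}
Let the action be transitive and Anosov, with $d\ge3$. For $n\ge2$ put
\[
\eps_n=\big[\,n\log n\,(1+\sigma\log n)^{d-1}\big]^{-1/d}.
\]
Then, for every integer $\tau\ge c_0\log n$,
\[
\CR_n\ \asymp\ \sup_{P\in\CP_\Sigma}\E\,W(P_n^\tau,P)\ \asymp\ \eps_n.
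\]
In particular, for a fixed action, $\CR_n$ has order $(n\log n)^{-1/d}$ in the conservative case and order $n^{-1/d}/\log n$ in the dissipative case.
\end{theorem}

\textit{Sketch of the proof.} Let $\ell\asymp\log n$ and $T\asymp\min(\ell,1/\sigma)$. Most small cells do not return to themselves within time $\ell$, so augmentation divides the variance by $\ell$. Dissipation gives a second gain. For most points in the sense of volume, $s_t$ is negative once $|t|\gg T$, in both time directions. By \eqref{eq:cocycle}, an orbit can spend only a fraction of about $T/\ell$ of its time at such points. Hence every invariant measure gives mass at most about $T/\ell$ to the bulk of $\CX$. Together these effects give $(T/\ell)^{1-1/d}(n\ell)^{-1/d}\asymp\eps_n$. For the lower bound we close up $2n$ random orbit segments. Each stays away from the others for a time of order $T$, and $n$ samples leave half of them unseen.

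\begin{remark}
As the constants do not involve $\sigma$, the theorem also describes the transition between the two regimes, along any family of actions with common constants $K,t_0,r$. The transition occurs when $\log n$ is of order $1/\sigma$.
\end{remark}

\begin{remark}
The gain does not rely on infinitely precise data. For $\tau=\lceil c_0\log n\rceil$, moving each sample by at most $\eta$ moves $P_n^\tau$ by $O(n^{Kc_0}\eta)$ in $W$, and $c_0$ may be as small as we like. Longer trajectories do not improve the order of the worst-case error.
\end{remark}

\begin{example}
Let $A$ be a hyperbolic automorphism of $\mathbb T^d$, $d\ge3$, and let $\phi_\theta(x)=A(x+\theta\sin(2\pi x_1)e_1)$. For small $\theta$ this is a transitive Anosov diffeomorphism, topologically conjugate to $A$. At $\theta=0$ the minimax risk has order $(n\log n)^{-1/d}$. For small $\theta\ne0$ the Jacobian at the fixed point $0$ is $1+2\pi\theta\neq1$, so no invariant measure is absolutely continuous \cite{LS}. The risk then has order $n^{-1/d}/\log n$.
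\end{example}

\subsection{Wasserstein-1 metric in the critical dimension}

\begin{theorem}\label{thm:two}
Let $d=2$, and suppose that the action has sparse recurrence. This holds for every transitive Anosov action. Then, for all $n\ge2$ and all integers $\tau\ge1$,
\[
\sup_{P\in\CP_\Sigma}\E\,W(P_n^\tau,P)\lesssim\sqrt{\frac1n\Big(1+\frac{\log n}{\tau}\Big)}.
\]
If $\CP_\Sigma$ has more than one element, as it does in the Anosov case, then $\CR_n$ lies between two positive multiples of $n^{-1/2}$.
\end{theorem}

\textit{Sketch of the proof.} Up to a term $1/\tau$, the variance at scale $2^{-j}$ is controlled by $\int dP/\rho_j$, where $\rho_j(x)$ is the time that $x$ needs to return within distance about $2^{-j}$ of itself. At any one scale, an invariant measure can have $\rho_j\asymp j$ throughout the bulk of $\CX$. The sum $\sum_j1/j$ diverges, so the scales must be treated jointly. Suppose that $x$ has a fast return, at time $t$ and scale $2^{-j}$. The next $O(t)$ scales contribute $O(1)$ to $\sum1/\rho_j(x)$. At all finer scales, the whole cell containing $x$ shares that return, so it lies in a set of exponentially small volume. A Lipschitz function has little wavelet energy on such a set.

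\begin{example}
Consider the geodesic flow on the unit tangent bundle of a closed negatively curved manifold of dimension $k$. It is transitive, Anosov and conservative, with $d=2k-2$. The minimax risk has order $n^{-1/2}$ for $k=2$, and order $(n\log n)^{-1/(2k-2)}$ for $k\ge3$.
\end{example}

\begin{example}
Let $A$ be any automorphism of $\mathbb T^2$ of infinite order, such as the cat map or the shear $(x,v)\mapsto(x+v,v)$. For $t\ge1$ the matrix $A^t-I$ has a nonzero integer row, so one coordinate of $A^tx-x$ is uniform on the circle when $x\sim\vol$. Sparse recurrence follows with $a=1$. Both $\vol$ and $\delta_0$ are invariant, so the minimax risk has order $n^{-1/2}$.
\end{example}

\subsection{Divergences between two invariant distributions}

Let $D$ be either $W$ or $D_\alpha$. Given $n$ samples from each of $P$ and $Q$, define
\[
\CR_n(D)=\inf_{\widehat D}\ \sup_{P,Q\in\CP_\Sigma}\E\,|\widehat D-D(P,Q)|.
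\]

\begin{theorem}\label{thm:div}
Let the action be transitive and Anosov, and let $n\ge2$.
\begin{enumerate}
\item[1)] If $d\ge3$, then $\eps_n(\log n)^{-1/d}\lesssim\CR_n(D)\lesssim\eps_n$.
\item[2)] If $d=2$, then $\CR_n(D)$ lies between two positive multiples of $n^{-1/2}$.
\end{enumerate}
The upper bounds are attained by $D(P_n^\tau,Q_n^\tau)$ for every integer $\tau\ge c_0\log n$.
\end{theorem}

\begin{remark}
The bounds in 1) differ by a factor $(\log n)^{1/d}$, but they still separate the two regimes. The risk is at least of order $(n\log^2n)^{-1/d}$ for a conservative action, and at most of order $(n\log^dn)^{-1/d}$ for a dissipative one.
\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}

We have found the order of the minimax Wasserstein-1 risk for every transitive $C^2$ Anosov diffeomorphism and flow. Above the critical dimension it depends on the dynamics through one number, the dissipation rate. In the critical dimension it is parametric.

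For estimating the value of a divergence when $d\ge3$, we have not closed the gap of $(\log n)^{1/d}$. We also do not know the sharp rates for fractal hyperbolic attractors, or for systems with mixed behavior such as the standard map. For the latter, Theorem~\ref{thm:two} shows that a recurrence estimate would suffice.

\section{Proofs}\label{sec:proofs}

\subsection{Two dynamical estimates}

\begin{lemma}\label{lem:diss}
For a transitive Anosov action, $\sigma$ exists, $0\le\sigma\le K$, and the following hold.
\begin{enumerate}
\item[(i)] $h(t)\asymp e^{-\sigma|t|}$.
\item[(ii)] $\sigma=0$ if and only if there is an absolutely continuous invariant probability measure.
\item[(iii)] For every integer $k\ge0$, $\ \vol\{x:s_t(x)\ge-1\text{ for some }|t|\ge k\}\lesssim e^{-\sigma k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t\ge0$, and take a maximal disjoint family of balls $B_t(x_i,r)$. It is finite by Result~\ref{res}(b), and the balls $B_t(x_i,2r)$ cover $\CX$. By (b) and (c), for $r',r''\in\{r,2r\}$,
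\[
\int_{B_t(x_i,r')}J_t^{1/2}\,d\vol\asymp e^{pt}\,\nu(B_t(x_i,r'')).
\]
Summing with $(r',r'')=(r,2r)$ gives $h(t)\gtrsim e^{pt}$, and summing with $(2r,r)$ gives $h(t)\lesssim e^{pt}$. Thus $\sigma=-p$. A change of variables gives $h(-t)=h(t)$, so the reversed action has the same $\sigma$. Finally, $e^{-K|t|}\le h(t)\le1$ by \eqref{eq:lip} and the Cauchy--Schwarz inequality.

(ii) The operators $U_tf=J_t^{1/2}f\circ\phi^t$ form a unitary group on $L^2(\vol)$, and $h(t)=\langle U_t1,1\rangle$. Let $\Pi$ be the projection onto the invariant vectors. By the mean ergodic theorem, the time averages of $h$ converge to $\langle\Pi1,\Pi1\rangle$. By (i), $\sigma=0$ if and only if $\Pi1\ne0$. If $\Pi1\neq0$, the measure $(\Pi1)^2\vol$ is invariant. Conversely, the square root of an invariant density is an invariant vector that is not orthogonal to $1$.

(iii) By symmetry it suffices to treat $t\ge k$. Rounding $t$ down, it suffices to treat integers $t\ge k$ with $s_t(x)\ge-1-K$. Call such a pair $(x,t)$ admissible. For $t=k,k+1,\dots$ in turn, select a maximal family of balls $B_t(x,r)$, with $(x,t)$ admissible, that are disjoint from each other and from those already selected. Denote the selected balls by $B_{t_i}(x_i,r)$.

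If $(x,t)$ is admissible, then $B_t(x,r)$ meets a selected ball with $t_i\le t$, and so $x\in B_{t_i}(x_i,2r)$. By (b) and (c),
\[
\sum_i\vol B_{t_i}(x_i,2r)\lesssim\sum_ie^{-\sigma t_i}J_{t_i}(x_i)^{-1/2}\nu(B_{t_i}(x_i,r))\lesssim e^{-\sigma k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rec}
Every transitive Anosov action has sparse recurrence, with $a$ and $K_1$ depending only on $K,t_0,r$.
\end{lemma}

\begin{proof}
We may assume that $\eta$ is small. Put $u=\lfloor\log(1/\eta)/(2K)\rfloor\ge1$ and $q_0=1+u/t_0$. Then $q_0Ke^{K(u+1)}\eta\le r$. Cover $[t_0,R]$ by $O(Ru)$ intervals that start in $[t_0,R]$ and have length at most $r/(Kq_0)$. When $\Sigma=\Z$, use single points. Fix one interval, with left endpoint $t'$. Let $Z$ be the set of $x$ with $\dist(\phi^tx,x)\le\eta$ for some $t$ in it.

Let $x\in Z$, with return time $t$, and let $s\in[0,t'+u]$. Write $s=s'+qt'$, with $s'\in[0,t')$ and an integer $0\le q\le q_0$. For $0\le i<q$ we have $s'+it\le u+1$. Hence \eqref{eq:lip} gives
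\[
\dist(\phi^{s'+qt}x,\phi^{s'}x)\le\sum_{i=0}^{q-1}\dist\big(\phi^{s'+it}(\phi^tx),\phi^{s'+it}x\big)\le r.
\]
Also $\dist(\phi^sx,\phi^{s'+qt}x)\le r$, by \eqref{eq:box} for flows and trivially for maps. Thus $\dist(\phi^sx,\phi^{s'}x)\le2r$, where $s'$ does not depend on $x$. It follows that
\[
Z\cap B_{t'}(y,2r)\subset B_{t'+u}(y,6r)\qquad\text{for all }y\in Z.
\]
Take a maximal disjoint family of balls $B_{t'}(y_i,r)$ with $y_i\in Z$. The balls $B_{t'}(y_i,2r)$ cover $Z$. By Result~\ref{res}(b) and the chain rule for $J^u$,
\[
\vol Z\le\sum_i\vol B_{t'+u}(y_i,6r)\lesssim e^{-u/K}\sum_i\vol B_{t'}(y_i,r)\le e^{-u/K}.
\]
Summing over the intervals gives $O(Rue^{-u/K})=O(R\eta^a)$ with $a=1/(4K^2)$.
\end{proof}

\subsection{Multiscale decomposition and variance}

Put $\delta_j=2^{-j}$. The next lemma collects standard properties of wavelets.

\begin{lemma}\label{lem:wav}
There is a countable set of indices $I$, each with a level $j(I)\ge0$, a closed set $A_I\subset\CX$ and a continuous function $\psi_I$ satisfying $|\psi_I|\le1_{A_I}$, such that the following hold with $\delta_I=\delta_{j(I)}$.
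\begin{enumerate}
\item[(i)] $\diam A_I\le\kappa\delta_I$ for a constant $\kappa=\kappa(\CX)$, and $\vol A_I\gtrsim\delta_I^{d+g}$. Each point lies in $O(1)$ sets $A_I$ of each level.
\item[(ii)] Every $1$-Lipschitz $f$ has, up to an additive constant, a uniformly convergent expansion $\sum_Ic_I\psi_I$ with $|c_I|\lesssim\delta_I$. For every family $\CF$ of indices,
\begin{equation}\label{eq:carleson}
\sum_{I\in\CF}c_I^2\,\delta_I^{d+g-2}\lesssim\vol\Big(\bigcup_{I\in\CF}A_I\Big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Subtract a constant so that $|f|\le\diam\CX$. A fixed finite smooth partition of unity splits $f$ into pieces $F$, each compactly supported in a chart and with bounded Lipschitz norm. Expand each piece in a compactly supported $C^2$ orthonormal wavelet basis of $\R^{d+g}$ \cite{Me}, with the scaling functions at level $0$. Keep the basis functions whose supports meet the support of the cutoff. After a fixed dilation of the chart, they all lie well inside it. Let $\psi_I$ be these functions, normalized in the supremum norm. Let $A_I$ be the image in $\CX$ of a fixed dilate of the dyadic cube of $I$, large enough to contain the support.

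Then (i) holds. The bound $|c_I|\lesssim\delta_I$ follows from the vanishing mean of the wavelets and, for the scaling functions, from the boundedness of $F$. It implies uniform convergence.

Let $C$ be a dyadic cube of side at most $1$ with center $x_C$. Let $\chi$ be a cutoff at the scale of $C$ that equals $1$ on the supports of all wavelets whose cubes lie in $C$. For these wavelets, $F$ and $\chi\cdot(F-F(x_C))$ have the same coefficients. The squared $H^1$ norm of the latter function is $O(|C|)$. The wavelet characterization of $H^1$ \cite{Me} therefore bounds the sum of $c_I^2\delta_I^{d+g-2}$ over the cubes in $C$ by $O(|C|)$. A scaling function adds $O(1)$, and only when $|C|=1$. Summing over the maximal cubes of $\CF$ in each chart gives \eqref{eq:carleson}.
\end{proof}

Define the return times
\[
\rho_j(x)=\inf\{t\ge t_0:\dist(\phi^tx,x)\le\kappa\delta_j\}\in[t_0,\infty].
\]
They are nondecreasing in $j$, and the infimum is attained when it is finite. For $P\in\CP_\Sigma$ write $\Delta=P_n^\tau-P$. Since $\E P_n^\tau=P$,
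\begin{equation}\label{eq:first}
\E|\Delta(\psi_I)|\le2P(A_I).
\end{equation}

\begin{lemma}\label{lem:var}
For every $P\in\CP_\Sigma$ and every index $I$ of level $j$,
\[
\E\,\Delta(\psi_I)^2\lesssim\frac{\delta_j^g}{n}\int_{A_I}\frac{dP}{\min(\rho_j,\tau)}.
\]
\end{lemma}

\begin{proof}
By independence, the left side is at most $n^{-1}\int S_x^\tau(A_I)^2\,dP(x)$. Fix $x$, and put
\[
V=\{t\in[0,\tau):\phi^tx\in A_I\},\qquad b(t)=\min(\rho_j(\phi^tx),\tau).
\]
For $s\in[0,2\tau)$ let $V_s=\{t\in V:t\le s<t+b(t)\}$. Suppose that $t<t'$ both lie in $V_s$. Then $t'-t<\rho_j(\phi^tx)$ and $\dist(\phi^{t'}x,\phi^tx)\le\kappa\delta_j$, which forces $t'-t<t_0$. For maps this is impossible. For flows, \eqref{eq:box} gives $t'-t\le K\kappa\delta_j$. In both cases $|V_s|\lesssim\delta_j^g$, so
\[
\int_Vb(t)\,dt=\int_{[0,2\tau)}|V_s|\,ds\lesssim\tau\delta_j^g.
\]
By the Cauchy--Schwarz inequality,
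\[
S_x^\tau(A_I)^2=\frac{|V|^2}{\tau^2}\lesssim\frac{\delta_j^g}{\tau}\int_V\frac{dt}{b(t)}.
\]
Integrate in $x$ and use the invariance of $P$.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:main}}

By Lemma~\ref{lem:wav}, $\E\|\Delta\|\lesssim\sum_I\delta_I\E|\Delta(\psi_I)|$. Let $\CF$ be a family of indices of level $j$, let $U=\bigcup_{I\in\CF}A_I$, and suppose that $\min(\rho_j,\tau)\ge b$ on $U$. Lemma~\ref{lem:wav}(i) gives $\#\CF\lesssim\delta_j^{-d-g}\vol U$ and $\sum_{I\in\CF}P(A_I)\lesssim P(U)$. Hence \eqref{eq:first}, Lemma~\ref{lem:var} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:family}
\sum_{I\in\CF}\E|\Delta(\psi_I)|\lesssim\min\bigg\{P(U),\sqrt{\frac{P(U)\vol U}{nb\,\delta_j^{d}}}\bigg\}.
\end{equation}
The choice $b=t_0$ is always allowed. Since $d>2$, splitting the sum at $\delta_j^d=v/w$ shows that, for all $v,w>0$,
\begin{equation}\label{eq:geom}
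\sum_j\delta_j\min\Big\{w,\sqrt{wv\,\delta_j^{-d}}\Big\}\lesssim w^{1-1/d}v^{1/d}.
\end{equation}

We may assume that $n$ is large. Put
\[
\ell=\Big\lfloor\frac{\log n}{4dK}\Big\rfloor,\qquad T=\min(\ell,\lceil1/\sigma\rceil),
\]
with $T=\ell$ if $\sigma=0$. As $\sigma\le K$, we have $\ell/T\asymp1+\sigma\log n$ and $\eps_n\gtrsim n^{-1/d}/\log n$. We divide the indices into three groups.

\emph{Coarse indices.} These are the indices with $\delta_I>n^{-1/(2d)}$. By \eqref{eq:family}, their contribution is at most a constant times
\[
n^{-1/2}\sum_{\delta_j>n^{-1/(2d)}}\delta_j^{1-d/2}\lesssim n^{-\frac14-\frac1{2d}}\lesssim\eps_n.
\]
For every other index and all $|t|\le\ell$, \eqref{eq:lip} shows that
\begin{equation}\label{eq:osc}
\phi^t\text{ and }s_t\text{ vary on }A_I\text{ by at most }K\kappa n^{-1/(4d)}\le1.
\end{equation}

\emph{Recurrent indices.} These are the non-coarse indices for which $\rho_{j(I)}(x)\le\ell$ at some $x\in A_I$. By \eqref{eq:osc}, every point of such an $A_I$ returns within distance $3K\kappa n^{-1/(4d)}$ of itself at some time in $[t_0,\ell]$. By Lemma~\ref{lem:rec}, the union of these sets has volume $O(\ell n^{-a/(4d)})$. By \eqref{eq:family} and \eqref{eq:geom} with $w=1$, their contribution is at most a constant times
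\[
\big(\ell\,n^{-1-a/(4d)}\big)^{1/d}\lesssim\eps_n.
\]

\emph{Remaining indices.} For these we may take $b=\min(\ell,\tau)\asymp\ell$. For $i\ge1$ put
\[
G_i=\{x:s_t(x)<0\text{ whenever }iT\le|t|<\ell\}.
\]
Thus $G_i=\CX$ when $iT\ge\ell$. By \eqref{eq:cocycle}, the points $x$ and $\phi^tx$ cannot both lie in $G_i$ if $iT\le t<\ell$. So any two visits of an orbit to $G_i$ during $[0,\ell)$ are less than $iT$ apart. By invariance,
\begin{equation}\label{eq:mass}
P(G_i)=\int S_x^\ell(G_i)\,dP(x)\le\frac{iT}{\ell}.
\end{equation}

Say that a remaining index $I$ has class $i$ if $i$ is the least positive integer with $A_I\subset G_i$. Suppose that $I$ has class $i\ge2$. Then $T<\ell$, so $\sigma T\ge1$. Moreover $s_t(x)\ge0$ for some $x\in A_I$ and some $t$ with $(i-1)T\le|t|<\ell$. By \eqref{eq:osc}, $s_t\ge-1$ on all of $A_I$. By Lemma~\ref{lem:diss}(iii), the union of all sets $A_I$ of class $i$ has volume $O(e^{-i})$. This bound is trivial for $i=1$.

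For each class, apply \eqref{eq:family} at every level, and then \eqref{eq:geom} with $w=iT/\ell$ and $v=e^{-i}/(n\ell)$. By \eqref{eq:mass}, the total contribution is at most a constant times
\[
\sum_{i\ge1}\Big(\frac{iT}{\ell}\Big)^{1-1/d}\Big(\frac{e^{-i}}{n\ell}\Big)^{1/d}\lesssim\Big(\frac T\ell\Big)^{1-1/d}(n\ell)^{-1/d}\asymp\eps_n.
\]
This proves the upper bound. \qed

\subsection{The lower bound in Theorem~\ref{thm:main}}

For an integer $m$, let $\|\cdot\|_m$ be defined like $\|\cdot\|$, with the additional constraint $|f|\le m^{-1/d}$ on the test function. Below, $\xi_1,\xi_2,\dots$ are independent uniform signs, independent of everything else.

\begin{lemma}\label{lem:prior}
Under the hypotheses of Theorem~\ref{thm:main}, for all large $m$ there are i.i.d.\ random measures $\mu_1,\dots,\mu_m$ with the following properties. Each is the invariant probability measure on a periodic orbit. With $\bar\mu=\E\mu_1$, for all real numbers $a_1,\dots,a_m$,
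\[
\E\Big\|\sum_k\xi_ka_k(\mu_k-\bar\mu)\Big\|_m\gtrsim\eps_m\sum_k|a_k|.
\]
\end{lemma}

\begin{proof}
Put $\ell=\lceil\log m\rceil$, $T=\min(\ell,\lceil1/\sigma\rceil)$ and $\delta=c_1(mT)^{-1/d}$, where $c_1\le1$ is a small constant. For large $m$ we have $e^{-\ell}\le\delta$.

Let $z_1,\dots,z_m$ be i.i.d.\ with law $\vol$. Let $\mu_k$ be the invariant measure on the periodic orbit that Result~\ref{res}(a) provides for $z_k$. There are countably many periodic orbits, so taking the first suitable one in a fixed enumeration makes this choice measurable.

Let $O_k=\{\phi^tz_k:t\in[0,T)\}$, and let $U_k$ be the open $3\delta$-neighborhood of $\bigcup_{l\ne k}O_l$. Then $U_k$ is independent of $z_k$, and $\vol U_k\lesssim mT\delta^d=c_1^d$. Since $\sigma T\le1+K$, Lemma~\ref{lem:diss}(i) gives a constant $h_0>0$ with $h(t)\ge h_0$ for $t\in[0,T)$. Choose $c_1$ so that $\vol U_k\le h_0^2/4$.

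For any Borel set $U$, split the integral defining $h(t)$ according to whether $\phi^tx\in U$. The Cauchy--Schwarz inequality on each part gives
\[
h(t)\le(\vol U)^{1/2}+\big(\vol\{x:\phi^tx\notin U\}\big)^{1/2}.
\]
Hence $\mathbb P(\phi^tz_k\notin U_k)\ge h_0^2/4$ for every $t\in[0,T)$.

Let $C_k$ be the closed $\delta$-neighborhood of $O_k\setminus U_k$. The sets $C_k$ are at mutual distance at least $\delta$. The orbit carrying $\mu_k$ has a period in $[\ell,K\ell]$ and follows $z_k$ within distance $\delta$ during $[0,T)$. Therefore
\[
\E\mu_k(C_k)\ge\frac{\E\,|\{t\in[0,T):\phi^tz_k\notin U_k\}|}{K\ell}\ge\frac{h_0^2T}{4K\ell}.
\]
Put $f_k=(\delta/2-\dist(\cdot,C_k))_+$, with $f_k=0$ if $C_k$ is empty. At most one $f_k$ is nonzero at any point. So every signed sum $\sum_k\pm f_k$ is $1$-Lipschitz and bounded by $\delta/2\le m^{-1/d}$. By exchangeability, $\E\bar\mu(f_k)\le\delta/(2m)$.

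Use the test function $\sum_k\xi_k\operatorname{sign}(a_k)f_k$. The cross terms vanish on averaging over the signs. The expectation in the lemma is thus at least
\[
\sum_k|a_k|\,\E(\mu_k-\bar\mu)(f_k)\ge\frac\delta2\Big(\frac{h_0^2T}{4K\ell}-\frac1m\Big)\sum_k|a_k|.
\]
For large $m$, the factor in front of the sum has order $\delta T/\ell\asymp\eps_m$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Since $\CR_n$ is nonincreasing, we may assume that $n$ is large. Take $m=2n$ and the random distribution $P=m^{-1}\sum_k\mu_k\in\CP_\Sigma$. Generate each sample by drawing a uniform label $k$ and then a point from $\mu_k$. The set $N$ of unused labels is independent of $(\mu_k)$ and has at least $n$ elements.

Condition on the labels, the samples and the $\mu_k$ with $k\notin N$. The measures $\mu_k$ with $k\in N$ are still i.i.d.\ with their original law. Replace them by independent copies $\mu_k'$ to obtain $P'$. For any estimator $\widehat P$, the pairs $(\widehat P,P)$ and $(\widehat P,P')$ have the same law. By the triangle inequality, the symmetry of $\mu_k-\mu_k'$, Jensen's inequality and Lemma~\ref{lem:prior},
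\[
2\,\E W(\widehat P,P)\ge\frac1m\E\Big\|\sum_{k\in N}\xi_k(\mu_k-\mu_k')\Big\|\ge\frac1m\E\Big\|\sum_{k\in N}\xi_k(\mu_k-\bar\mu)\Big\|\gtrsim\eps_m\asymp\eps_n.
\]
The worst-case risk is at least this average risk.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

Transitive Anosov actions have sparse recurrence by Lemma~\ref{lem:rec}. They have infinitely many periodic orbits, and hence more than one invariant measure.

Let $j_*=\lceil\log_2n\rceil$. By Lemma~\ref{lem:wav} and \eqref{eq:first}, the levels $j>j_*$ contribute $O(1/n)$ to $\E\|\Delta\|$. Define
\[
E_0=\CX,\qquad E_i=\{x:\rho_i(x)\le i^2\}\quad(i\ge1).
\]
Sparse recurrence gives
\begin{equation}\label{eq:Ei}
\vol E_i\lesssim(i+1)^22^{-ai}.
\end{equation}
Define the \emph{generation} of an index $I$ as the largest $i$ with $A_I\subset E_i$. It exists, because $\vol A_I>0$ and $\vol E_i\to0$. Let $\CF_i$ be the set of indices of generation $i$ and level at most $j_*$. These families depend on neither $P$ nor the sample. Put
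\[
\Lambda_i(x)=\{j(I):I\in\CF_i,\ x\in A_I\}.
\]

\begin{lemma}\label{lem:gen}
For all $x\in\CX$ and $i\ge0$, $\ \sum_{j\in\Lambda_i(x)}1/\rho_j(x)\lesssim i+1$.
\end{lemma}

\begin{proof}
Let $j_0$ be the least $j\ge i+2$ with $\rho_j(x)\le(j-1)^2$, and put $j_0=\infty$ if there is none. The levels below $j_0$ contribute at most
\[
\frac{i+2}{t_0}+\sum_{j\ge2}\frac1{(j-1)^2}\lesssim i+1.
\]
Suppose that $j_0<\infty$. Put $t=\rho_{j_0}(x)$ and $q=\lceil\log_2(1+Ke^{Kt})\rceil$. Since $t\ge t_0$, we have $q\lesssim t$. As $\rho_j(x)$ is nondecreasing in $j$, the levels $j_0\le j<j_0+q$ contribute at most $q/t\lesssim1$.

It remains to show that $\Lambda_i(x)$ contains no level $j\ge j_0+q$. Let $I$ have such a level, with $x\in A_I$. For every $y\in A_I$, \eqref{eq:lip} gives
\[
\dist(\phi^ty,y)\le\kappa\delta_{j_0}+(1+Ke^{Kt})\kappa\delta_j\le\kappa\delta_{j_0-1}.
\]
So $\rho_{j_0-1}(y)\le t\le(j_0-1)^2$, which means that $A_I\subset E_{j_0-1}$. The generation of $I$ is therefore at least $j_0-1>i$.
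\end{proof}

Since $d=2$, the Cauchy--Schwarz inequality and \eqref{eq:carleson} show that, for every $1$-Lipschitz $f$,
\[
\Big|\sum_{I\in\CF_i}c_I\Delta(\psi_I)\Big|\lesssim(\vol E_i)^{1/2}\,Y_i,\qquad\text{where}\quad Y_i^2=\sum_{I\in\CF_i}\delta_I^{-g}\Delta(\psi_I)^2.
\]
The variable $Y_i$ does not depend on $f$. By Lemma~\ref{lem:var}, the bounded overlap at each level, and Lemma~\ref{lem:gen},
\[
\E Y_i^2\lesssim\frac1n\int\sum_{j\in\Lambda_i(x)}\Big(\frac1{\rho_j(x)}+\frac1\tau\Big)dP(x)\lesssim\frac1n\Big(i+1+\frac{\log n}\tau\Big).
\]
Summing over $i$ and using \eqref{eq:Ei}, we obtain
\[
\E\|\Delta\|\lesssim\frac1n+\sum_{i\ge0}(i+1)2^{-ai/2}\sqrt{\frac1n\Big(i+1+\frac{\log n}\tau\Big)}\lesssim\sqrt{\frac1n\Big(1+\frac{\log n}\tau\Big)}.
\]

For the lower bound, let $Q_0\ne Q_1$ be invariant, and put $Q_\theta=(1-\theta)Q_0+\theta Q_1$. Take $\theta=1/2$ and $\theta'=1/2+1/(4\sqrt n)$. By comparison with Bernoulli variables, the Kullback--Leibler divergence of $Q_{\theta'}^{\otimes n}$ from $Q_\theta^{\otimes n}$ is at most $4n(\theta'-\theta)^2=1/4$. On the other hand, $W(Q_\theta,Q_{\theta'})=W(Q_0,Q_1)/(4\sqrt n)$. Le Cam's two-point bound completes the proof. \qed

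\subsection{Proof of Theorem~\ref{thm:div}}

\emph{Upper bounds.} For $W$ use the triangle inequality. For $D_\alpha$, the supremum may be restricted to $\|\gamma\|_\infty\le(\alpha-1)^{-1}+L\diam\CX$, as in \cite[Lemma 7]{CKRZ}. Indeed, if $\gamma>(\alpha-1)^{-1}$ everywhere then lowering it by a constant increases the objective, and if $\gamma<0$ everywhere then raising it does. Since $f_\alpha^*$ is Lipschitz on bounded intervals,
\[
|D_\alpha(P\|Q)-D_\alpha(P'\|Q')|\lesssim W(P,P')+W(Q,Q').
\]
Now apply Theorems~\ref{thm:main} and~\ref{thm:two}.

\emph{Comparison of the divergences.} We have $f_\alpha^*(y)\ge y$, with equality at $y_0=(\alpha-1)^{-1}$, and $f_\alpha^*$ is smooth near $y_0$. Using the test functions $\gamma=y_0+Lf$ for the lower bound, we get for large $m$
\begin{equation}\label{eq:sandwich}
L\|P-Q\|_m-O(m^{-2/d})\le D(P,Q)\le L\|P-Q\|.
\end{equation}
This also holds for $D=W$, with $L=1$. The same test functions, with $f$ a small multiple of a fixed function, show that $D(P,Q)>0$ when $P\neq Q$.

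\emph{Lower bound for $d=2$.} With $Q_\theta$ as above, $F(\theta)=D(Q_\theta,Q_0)$ is convex and $F(0)=0<F(1/2)$. Thus $F(\theta')-F(1/2)\ge F(1/2)/(2\sqrt n)$, and the two-point bound applies again.

\emph{Lower bound for $d\ge3$.} We may assume that $n$ is large. We use the following consequence of \cite[Proposition 10]{NWR}. Fix $\eta\in(0,1/10]$, and let $m=\lceil C\eta^{-1}n\log n\rceil$ for a suitable universal constant $C$. Consider distributions $q$ on $\{1,\dots,m\}$ for which $a_k=q_k-1/m$ satisfies $\sum_ka_k^2\le9/m$. For large $n$, every test based on $n$ samples from $q$ between
\[
\text{near: }\sum_k|a_k|\le2\eta\qquad\text{and}\qquad\text{far: }\sum_k|a_k|\ge1/2
\]
has worst-case error probabilities whose sum is at least $1/2$.

Draw $\mu_1,\dots,\mu_m$ as in Lemma~\ref{lem:prior}, and put $P=\sum_kq_k\mu_k$ and $Q=m^{-1}\sum_k\mu_k$. Samples from $q$ can be turned into samples from $P$, and samples from $Q$ can be simulated. Note that $P-Q=\sum_ka_k(\mu_k-\bar\mu)$.

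In the far case, symmetrization and Lemma~\ref{lem:prior} give $\E\|P-Q\|_m\gtrsim\eps_m$. By the Efron--Stein inequality, the variance of $\|P-Q\|_m$ is $O(\sum_ka_k^2)=O(1/m)=o(\eps_m^2)$. Also $m^{-2/d}=o(\eps_m)$. By \eqref{eq:sandwich}, there is $c_2>0$, independent of $\eta$, such that $D(P,Q)\ge3c_2\eps_m$ with probability at least $0.9$.

For the near case we first show that, for every set $N$ of $j\geq1$ labels,
\begin{equation}\label{eq:subset}
\E\Big\|\sum_{k\in N}(\mu_k-\bar\mu)\Big\|\lesssim\eps_m\,m^{2/5}j^{3/5}.
\end{equation}
This is trivial for $j=1$. For $j\ge2$, draw $x_k\sim\mu_k$ independently for $k\in N$. These points are i.i.d.\ with law $\bar\mu\in\CP_\Sigma$, and $S_{x_k}^\tau\to\mu_k$ as $\tau\to\infty$. The upper bound of Theorem~\ref{thm:main} is uniform in $\tau$, so the left side of \eqref{eq:subset} is $O(j\eps_j)$. Finally,
\[
\frac{\eps_j}{\eps_m}\le\Big(\frac mj\Big)^{1/d}\frac{\log m}{\log j}\lesssim\Big(\frac mj\Big)^{2/5},
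\]
which proves \eqref{eq:subset}.

In the near case, at most $\min\{2\eta/s,\,9/(ms^2)\}$ labels have $|a_k|>s$. Write $a_k=\int_0^\infty(1_{\{a_k>s\}}-1_{\{a_k<-s\}})\,ds$, where the integral is over real $s$, and apply \eqref{eq:subset}. Splitting the integral at $s=1/(\eta m)$ gives
\[
\E\|P-Q\|\lesssim\eps_mm^{2/5}\int_0^\infty\min\Big\{\frac{2\eta}s,\frac9{ms^2}\Big\}^{3/5}ds\lesssim\eta^{1/5}\eps_m.
\]
By Markov's inequality and \eqref{eq:sandwich}, we can fix $\eta$ so small that $D(P,Q)\le c_2\eps_m$ with probability at least $0.9$.

Suppose that some estimator $\widehat D$ had worst-case risk at most $c_2\eps_m/10$. Declare ``far'' when $\widehat D>2c_2\eps_m$. This test errs with probability at most $0.2$ in each case, which is impossible. Hence $\CR_n(D)\gtrsim\eps_m\asymp\eps_n(\log n)^{-1/d}$. \qed

\end{document}
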